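# Understanding Contrastive Learning with Adaptive Pair Weights: Either a Loss or an Arbitrary Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contrastive learning (CL) when the pairwise importance $\alpha$ of the $\alpha$-CL framework (Tian, 2022) changes together with the network. With $\alpha$ fixed, a deep linear network performs Principal Component Analysis (PCA) and learns a rank-1 solution. For the same network, with i.i.d. batches and Gaussian augmentation, we characterize the smooth dynamics that can occur on rank-1 solutions as the data vary, up to a constant rescaling of time. Uniform $\alpha$ gives exactly the PCA flows. InfoNCE gives exactly the gradient flows, with an arbitrary landscape. Both $\alpha$-CL-direct and InfoNCE with MoCo-style frozen keys give *every* flow, including perpetual rotation and chaos. The realizations are exact, and at any depth $L\ge2$ they can be made to attract a random initialization with probability arbitrarily close to 1. Finally, we prove a dichotomy for $\ell_2$-normalized outputs: every $C^1$ rule that weights an anchor's pairs by that anchor's distances either descends a loss or can produce arbitrary dynamics. In particular, InfoNCE is the only normalized, strictly decreasing weighting of negatives that never cycles.

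## 1 Introduction

Contrastive methods are usually described by a loss, but training only uses the signal that is backpropagated. Tian (2022) showed that, for many losses, this signal is the gradient of an energy in which each pair of samples has a weight $\alpha_{ij}$ that is not differentiated. One can therefore design the weights directly. The best method in that paper, $\alpha$-CL-direct, was obtained this way. The accompanying analysis holds $\alpha$ fixed and shows that deep linear CL is then PCA. It leaves two questions open: what happens when $\alpha$ and the network change concurrently, and how should $\alpha$ be chosen?

In this paper, we answer the first question on the rank-1 solutions of the same model. They form an invariant manifold, on which the network is described by a unit direction $\pm w$. As the data distribution varies, the possible smooth dynamics of $w$ are exactly the following (Theorem 1).

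| Rule | Possible dynamics, up to a constant speed |
|---|---|
| Uniform $\alpha$ | PCA flows |
| InfoNCE | all gradient flows |
| $\alpha$-CL-direct with exponent $p\ne2$ | all flows |
| InfoNCE with frozen keys | all flows |

The last three rows hold on whitened data, where PCA prefers no direction, so the whole motion comes from the adaptation of $\alpha$. Randomly initialized networks converge to the prescribed trajectories (Theorem 2). Thus the last two rules can fail to converge, even for a linear network on a finite dataset.

We then turn to nonlinear networks and the second question. For $\ell_2$-normalized outputs, a rule for choosing $\alpha$ either satisfies an explicit integrability condition and descends a loss, or it realizes arbitrary dynamics (Theorem 5). There is no intermediate case. The underlying construction works inside an arbitrary network and leaves the distribution of its activations unchanged (Theorem 4).

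These are results about constructed data. They determine which guarantees are possible without assumptions on the data, and make no claim about natural images.

## 2 Related Work

**Dynamics of contrastive learning.** Jing et al. (2022) and Tian (2022) analyze collapse in linear networks. Tian (2023) finds multiple local optima with nonlinear activations, again treating $\alpha$ as an independent variable. Wang et al. (2023) interpret InfoNCE updates with stop-gradient as message passing. Yan et al. (2025) prove that local optima of contrastive objectives can be hard to find. Direct weighting or sampling of pairs is also common in metric learning (Wu et al., 2017; Wang et al., 2019). We know of no earlier characterization of the dynamics that a contrastive rule can generate.

**Updates that are not gradients.** Ponce et al. (2025) prove that non-contrastive stop-gradient updates are generally not gradients, while their equilibria in the linear case are generally stable. Failures of integrability are also known for softmax attention (Sander et al., 2022) and for a softmax with a mismatched backward pass (Peng et al., 2026). A field that is not a gradient may still converge. For the non-gradient rules studied here, we show that any long-term behavior is possible.

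**Universality of dynamics.** Our statements are modeled on those of Debreu (1974) for excess demand, Smale (1976) for competing species, and Andrade et al. (2021) for learning in games. The last of these approximates a flow for a finite time in a larger space. Our realizations are exact for all time. The proofs use the Fourier description of the Radon transform (Helgason, 1999) and the classical idea of obtaining every form as a pullback of a universal one (Narasimhan and Ramanan, 1961).

## 3 Contrastive Learning as a One-Form

**Notation.** A batch has $N\ge3$ i.i.d. samples. Sample $i$ has two views $x_i,x_i'$ with outputs $z_i,z_i'$. We write
$$D_{ij}=\tfrac12\|z_i-z_j\|^2,\qquad D_i=\tfrac12\|z_i-z_i'\|^2,\qquad m=N-1,\qquad P_w=I-ww^\top .$$
A *field* is a smooth tangent vector field $V$ on the sphere $S^{n-1}$, $n\ge2$. It is odd if $V(-w)=-V(w)$ and even if $V(-w)=V(w)$. Odd fields are exactly the vector fields on the space of directions $\pm w$.

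### 3.1 A general family of update rules

A *rule* specifies the signal sent back from each output. We write it as a one-form $\omega=\sum_i(\omega_i\cdot dz_i+\omega_i'\cdot dz_i')$. Training follows the expected update
$$\dot\theta=\mathbb E\sum_i\Big[\Big(\frac{\partial z_i}{\partial\theta}\Big)^{\!\top}\omega_i+\Big(\frac{\partial z_i'}{\partial\theta}\Big)^{\!\top}\omega_i'\Big],\tag{1}$$
projected onto any norm constraints. Descending a loss $\mathcal L$ is the case $\omega=-d\mathcal L$. The $\alpha$-CL framework is the case
$$\omega=\sum_i\sum_{j\ne i}\alpha_{ij}\,(dD_{ij}-dD_i).\tag{2}$$

Fix $\tau>0$ and $\epsilon\ge0$. We use four named rules.

- **Uniform:** Eqn. 2 with $\alpha_{ij}=1/m$.
- **InfoNCE:** Eqn. 2 with $\alpha_{ij}=e^{-D_{ij}/\tau}\big/\big(\epsilon e^{-D_i/\tau}+\sum_{l\ne i}e^{-D_{il}/\tau}\big)$. This descends $\mathcal L_{nce}=\tau\sum_i\log\big(\epsilon+\sum_{j\ne i}e^{(D_i-D_{ij})/\tau}\big)$.
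- **Direct** ($\alpha$-CL-direct): Eqn. 2 with $\alpha_{ij}\propto\exp(-D_{ij}^{p/2}/\tau)$ and $\sum_{j\neq i}\alpha_{ij}=1$, where $p>1$ and $p\ne2$. Tian (2022) uses $p=4$.
- **Frozen keys:** the InfoNCE weights, with the gradient sent only through the anchor, so $\omega=\sum_i\sum_{j\ne i}\alpha_{ij}(z_i'-z_j)\cdot dz_i$. With $\epsilon=1$, this is the update of MoCo (He et al., 2020) when all keys are computed by the current query encoder.

### 3.2 Which rules are losses

A rule of the form in Eqn. 2 is *row-wise* if each anchor computes its weights from its own distances:
$$(\alpha_{ij})_{j\ne i}=a\big(D_i,(D_{ij})_{j\ne i}\big),$$
where $a$ is equivariant under permutations of the negatives. Name the arguments of $a$ as $\Delta_0$ for the positive and $\Delta_1,\dots,\Delta_m$ for the negatives. The *row form* is
$$\varpi=\sum_{j=1}^m a_j(\Delta)\,(d\Delta_j-d\Delta_0).$$
The rule is *conservative* if $\varpi=-d\ell$ for some function $\ell$. It then descends the sum of $\ell$ over the anchors. When $a$ is $C^1$, the Poincaré lemma shows that this is equivalent to $d\varpi=0$.

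**Lemma 1.** *Let $\kappa$ be a positive $C^1$ function.*

1. *The normalized rule $a_j=\kappa(\Delta_j)/\sum_{l\ge1}\kappa(\Delta_l)$ is conservative if and only if $\log\kappa$ is affine.*
2. *The unnormalized rule $a_j=\kappa(\Delta_j)$ is conservative if and only if $\kappa$ is constant.*
3. *Suppose $a$ minimizes $\sum_ja_j(\Delta_j-\Delta_0)-\mathcal R(a)$ over the simplex, where $\mathcal R$ is strictly concave and upper semicontinuous. Then the rule is conservative.*

All proofs are in the Appendix. Weights chosen by a regularized min player therefore give a loss, while weights set directly usually do not. The rest of the paper works out the consequences.

## 4 Deep Linear CL with Adaptive $\alpha$ Can Follow Any Flow

### 4.1 The model

We use the `DeepLin` model of Tian (2022). The output is $z=Wx$ with $W=W_L\cdots W_1$ and $x\in\mathbb R^n$. The widths are arbitrary, and the parameters lie in
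$$\Theta=\{\theta:\|W_l\|_F=1\text{ for all }l\}.$$

The data consist of a distribution $\mu$ with finite variance and a noise level $\sigma>0$. A clean sample $\bar x\sim\mu$ has views $\bar x+\sigma\xi$ and $\bar x+\sigma\xi'$, where $\xi,\xi'$ are independent standard Gaussians.

Write $W_{>l}=W_L\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$. Eqn. 1 becomes
$$\dot W_l=G_l-\langle G_l,W_l\rangle W_l,\qquad G_l=W_{>l}^\top WXW_{<l}^\top .\tag{3}$$
Here $X=X(\theta)$ is the expected contrastive covariance
$$X=\mathbb E\sum_{i\ne j}\alpha_{ij}\big[(x_i-x_j)(x_i-x_j)^\top-(x_i-x_i')(x_i-x_i')^\top\big].$$
For frozen keys it is replaced by $X=\mathbb E\sum_{i\ne j}\alpha_{ij}(x_i'-x_j)x_i^\top$. In both cases $X$ depends on $\theta$ through $\alpha$.

Let $\Theta_1\subset\Theta$ be the manifold of aligned rank-1 solutions $W_l=v_lv_{l-1}^\top$, where $v_0,\dots,v_L$ are unit vectors. The learned direction is $w=v_0$.

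**Lemma 2.** *The manifold $\Theta_1$ is invariant under Eqn. 3, whatever $X$ is. On it, $v_1,\dots,v_L$ are constant and $\dot w=P_wX^\top w$. For the four named rules, $\dot w$ is an odd function of $w$ and equals the update of the encoder $z=w\cdot x$.*

### 4.2 All possible dynamics of the learned direction

**Definition 1.** A field $V$ is *realizable* by a rule if there are data and a constant $c>0$ such that $\dot w=cV(w)$ for every $w\in S^{n-1}$.

**Theorem 1 (Classification of the coupled dynamics).** *Let $V$ be an odd field.*

- *(a) The uniform rule realizes $V$ if and only if $V(w)=P_wSw$ for a symmetric matrix $S$.*
- *(b) InfoNCE realizes $V$ if and only if $V=\nabla U$ for a smooth even function $U$ on the sphere.*
- *(c) The direct rule and the frozen-key rule realize every $V$.*

*In (b) and (c), $\mu$ can be chosen with a smooth positive density, mean zero, and covariance proportional to $I$.*

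Intuitively, moving $w$ changes the distribution of the scalar $w\cdot x$. The update is the pullback of one fixed one-form on the space of such distributions, and the data can be designed so that this distribution depends on $w$ almost arbitrarily. For InfoNCE the form is exact, so its pullbacks are gradients. For the rules in (c), its exterior derivative has infinite rank. Darboux's theorem then shows that every small enough form is a pullback.

**Remark.** By (b), the absence of bad local optima for fixed $\alpha$ does not carry over to adaptive $\alpha$. On $\Theta_1$, the expected InfoNCE loss can be any smooth function of the direction, up to a shift and a positive scale.

### 4.3 Random initialization finds the prescribed flow

**Theorem 2.** *Let $L\ge2$ and $\eta>0$, and draw $\theta(0)$ from a given distribution with a density on $\Theta$. In Theorem 1(b,c), the data can be chosen so that the following holds with probability at least $1-\eta$. There is a solution of $\dot w=cV(w)$ such that*
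$$\|W(t)^\top W(t)-w(t)w(t)^\top\|_F\to0\quad\text{exponentially fast.}$$
*The same conclusion holds for every $\theta(0)$ in a neighborhood of $\Theta_1$.*

Any smooth vector field on a closed ball of $\mathbb R^{n-1}$ can be placed inside an open hemisphere and extended to an odd field. The rules in (c) therefore have attracting limit cycles for $n=3$ and the Lorenz attractor for $n=4$.

**Corollary 1 (No convergence).** *In the setting of Theorem 2, let $n$ be even and use the direct or the frozen-key rule. There are data with finitely supported $\mu$ for which $W^\top W$ fails to converge with probability at least $1-\eta$, and a neighborhood of $\Theta_1$ contains no stationary point.*

A momentum key encoder does not restore the missing stationary points, because at a stationary point it equals the query encoder.

## 5 How the Picture Extends to Nonlinear Networks

### 5.1 One nonlinear node

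Under an orthogonal mixture assumption and with $\alpha$ fixed, a two-layer network with one ReLU node converges to a single mode of the data (Tian, 2022, Theorem 5). With the data of Section 4.1 and adaptive $\alpha$, its behavior is very different.

**Theorem 3.** *Constrain $\|w\|=1$.*

- *(a) For $z=\max(w\cdot x,0)$, the direct and frozen-key rules realize every odd field. InfoNCE realizes the gradient of every smooth even function.*
- *(b) For the $\ell_2$-normalized encoder $z=(1,w\cdot x)/\|(1,w\cdot x)\|$, the frozen-key rule realizes every odd field.*

### 5.2 A filter inside an arbitrary network

Take any dataset, in which a source $s$ produces two conditionally independent views $x,x'$. Append a matrix $M\in\mathbb R^{k\times n}$ of $n$ extra channels, shared by both views. A unit filter $w$ mixes these channels, and an arbitrary network computes
$$z=F_\vartheta(x,Mw).$$

In the *reference data*, $M$ is independent of $(s,x,x')$ and has density proportional to $(1+\|M\|_F^2)^{-q}$, for a large integer $q$. By symmetry $\dot w=0$, and $\vartheta$ follows an equation $\dot\vartheta=\mathcal U(\vartheta)$ that does not involve $w$.

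Let $g_\vartheta(s,u)\in\mathbb R^k$ be $N$ times the expected signal backpropagated to the feature $Mw$ of one sample, summed over its views, given $s$ and $Mw=u$. We assume that the reference update is integrable and that $\mathbb E[(1+\|M\|)\|g_\vartheta(s,Mw)\|]<\infty$. The *curl* of $g$ is the array $\partial_{u_a}g_b-\partial_{u_b}g_a$, in the sense of distributions.

**Theorem 4 (Motion at a fixed activation distribution).** *Take any rule, any network and any $\vartheta^*$. Suppose that, with positive probability over $s$, the even (respectively odd) part of the curl of $g_{\vartheta^*}(s,\cdot)$ is not a polynomial. Then there is a function $\Gamma$ with $\Gamma(\vartheta^*)>0$ and the following property. For every odd (respectively even) field $V$ and all small $c>0$, there is a conditional distribution of $M$ given $s$ such that:*

1. *for every $w$, the distribution of $(s,x,x',Mw)$ is that of the reference data;*
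2. *training follows $\dot\vartheta=\mathcal U(\vartheta)$ and $\dot w=c\,\Gamma(\vartheta)V(w)$.*

Suppose that the reference run converges to $\vartheta^*$ and that $\Gamma$ is continuous there. On the new data, the rest of the network trains exactly as before, while $w$ follows $V$ forever. No statistic of the distribution of activations, such as the expected loss, alignment, uniformity or rank, reveals this motion.

### 5.3 The dichotomy

For a normalized residual encoder, the curl condition can be met whenever the rule is not conservative.

**Theorem 5 (Either a loss or an arbitrary flow).** *Consider unit outputs in $\mathbb R^k$, $k\ge3$, and a row-wise rule with $a\in C^1([0,2]^{m+1})$. Exactly one of the following holds.*

1. *The rule is conservative. For every encoder and dataset, training descends a loss.*
2. *For the encoder $z=(x+Mw)/\|x+Mw\|$ with $\|w\|=1$, and data as in Section 5.2, every odd field in every dimension $n\ge2$ is realizable. Moreover, the distribution of the outputs can be kept independent of $w$.*

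**Corollary 2 (A characterization of InfoNCE).** *For unit outputs in dimension $k\ge3$, let $\alpha_{ij}=\kappa(D_{ij})/\sum_{l\ne i}\kappa(D_{il})$, where $\kappa\in C^1([0,2])$ is positive and strictly decreasing. Training has no nonconstant periodic orbit, for every encoder and dataset, if and only if the rule is InfoNCE with $\epsilon=0$ at some temperature.*

**Remark.** Other kernels give a loss if they are normalized by a shift. Suppose $a_j=\kappa(\Delta_j+\lambda)$, where a differentiable $\lambda(\Delta)$ enforces $\sum_ja_j=1$. If $\Psi'=\kappa$, then
$$\varpi=d\Big(\sum_j\Psi(\Delta_j+\lambda)-\lambda-\Delta_0\Big).$$

## 6 Conclusion and Future Work

Once the pair weights adapt, deep linear CL is no longer confined to PCA. InfoNCE retains its gradient structure and no other restriction on the learned direction, while the direct and frozen-key rules lose that structure too. Among $C^1$ row-wise rules on the sphere, only the conservative ones can have a convergence guarantee for all data.

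**Future work.** The speed $c$ in our constructions is small, and we do not estimate it. It remains open which natural data assumptions make non-conservative rules converge. Other open cases are a fully trainable $\ell_2$-normalized network, in place of the encoder of Theorem 5, and trajectories with a lagging key encoder.

## A Proofs

**Conventions.** Let $\mu_\sigma$ be the probability density on $\mathbb R^{k\times n}$ proportional to $(1+\|M\|_F^2/\sigma^2)^{-q}$. The integer $q$ is large enough that moments of order $p+3$ exist, with $p=2$ for rules that have no exponent. For $k=1$ we identify $\mathbb R^{1\times n}$ with $\mathbb R^n$.

A real function is *admissible* if its Fourier transform is smooth and has compact support not containing $0$. Admissible functions are Schwartz, and all their moments vanish. A tempered distribution annihilates all of them exactly when its Fourier transform is supported at $0$, that is, when it is a polynomial.

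Take a function $f$ on $\mathbb R^{k\times n}$, a unit vector $w$ and a vector $v\perp w$. The *marginal* $\rho^f_w$ and the *flux* $j^f_{w,v}$ are defined by
$$\int\psi(Mw)f(M)\,dM=\int\psi\,\rho^f_w,\qquad\int\psi(Mw)\,Mv\,f(M)\,dM=\int\psi\,j^f_{w,v}$$
for all test functions $\psi$. Both are linear in $f$. By orthogonal invariance, $\mu_\sigma$ has zero flux and a marginal that does not depend on $w$.

### A.1 Section 3

**Proof of Lemma 1.** In (1), $\sum_ja_j=1$, so the $d\Delta_0$ term is closed. Differentiating the remaining terms gives
$$d\varpi=\sum_{1\le j<l\le m}a_ja_l\big[(\log\kappa)'(\Delta_l)-(\log\kappa)'(\Delta_j)\big]\,d\Delta_j\wedge d\Delta_l .\tag{4}$$
Since $m\ge2$, this vanishes exactly when $(\log\kappa)'$ is constant.

In (2), $d\varpi=-\sum_j\kappa'(\Delta_j)\,d\Delta_j\wedge d\Delta_0$.

In (3), the minimizer is unique. By the envelope theorem, the minimum value is differentiable in $\Delta$ with differential $\varpi$. ∎

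### A.2 Section 4

**Proof of Lemma 2.** On $\Theta_1$ we have $G_1=v_1w^\top X$ and $G_l=(w^\top Xw)W_l$ for $l\ge2$. Hence $\dot W_1=v_1(P_wX^\top w)^\top$, and $\dot W_l=0$ for $l\ge2$. The output distances are those of the scalars $w\cdot x$, and they do not change when $w$ is negated. ∎

**Proof of Theorem 1.** For the uniform rule, $X=2N\operatorname{Cov}(\mu)$. This gives necessity in (a). A Gaussian with covariance $I+cS/(2N)$, for small $c$, gives sufficiency. Necessity in (b) holds because $\dot w=-\nabla\,\mathbb E\mathcal L_{nce}$ and the loss is even in $w$.

We prove the remaining claims for an encoder $z=h(w\cdot x)$. Here $h$ is the identity, but the argument also covers the two choices of $h$ in Theorem 3.

*Step 1: the update depends only on marginals and fluxes.* Put $u_i=w\cdot\bar x_i$. Pull $\omega$ back along
$$u\mapsto\big(h(u_i+\sigma\xi_i),\,h(u_i+\sigma\xi_i')\big)_{i\le N}$$
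and average over independent standard normal scalars $\xi_i,\xi'_i$. Call the result $\sum_i\omega_i^\sigma(u)\,du_i$. Its coefficients are $O(1+\|u\|)$, uniformly for $0\le\sigma\le1$.

For $v\perp w$, the augmentation noise along $v$ has mean zero and is independent of the outputs. By exchangeability of the samples,
$$v\cdot\dot w=N\int\omega_1^\sigma(u)\,j^\mu_{w,v}(u_1)\prod_{i\ge2}\rho^\mu_w(u_i)\,du.\tag{5}$$

*Step 2: the update is a pullback.* Fix odd admissible functions $J_1,\dots,J_R$ on $\mathbb R$, and let $\rho$ be the marginal of $\mu_\sigma$. Define a one-form $\Omega=\sum_a\Omega_a(\phi)\,d\phi_a$ on $\mathbb R^R$, with polynomial coefficients, by
$$\Omega_a(\phi)=N\int\omega_1^\sigma(u)\,J_a(u_1)\prod_{i\ge2}\Big(\rho-\sum_b\phi_bJ_b'\Big)(u_i)\,du.$$
Let $\Phi:S^{n-1}\to\mathbb R^R$ be smooth, even, and small in $C^{2q}$. Take $f$ from Lemma 3(a). Then $\mu=\mu_\sigma+f$ is a smooth positive probability density with the mean and covariance of $\mu_\sigma$. For this $\mu$, Eqn. 5 says
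$$\dot w\cdot dw=\Phi^*\Omega.\tag{6}$$

*Step 3: the limit of small $\sigma$.* As $\sigma\to0$, $\rho$ concentrates at $0$. Dominated convergence gives
$$\Omega_a(0)\to N\int\omega_1^0(u,0,\dots,0)J_a(u)\,du,\tag{7}$$
$$\partial_b\Omega_a(0)\to-Nm\iint\omega_1^0(u,y,0,\dots,0)J_a(u)J_b'(y)\,du\,dy.$$
The coefficient $\omega^0_1$ is locally Lipschitz in $y$, with a derivative of polynomial growth. Integrating by parts and exchanging the first two samples yields
$$(\partial_a\Omega_b-\partial_b\Omega_a)(0)\to Nm\,B(J_a,J_b),\tag{8}$$
where
$$B(J,\tilde J)=\iint C(u,y)J(u)\tilde J(y)\,du\,dy,\qquad C(u,y)=(\partial_1\omega_2^0-\partial_2\omega_1^0)(u,y,0,\dots,0).$$

*Step 4: part (c).* By Lemma 5, the antisymmetric form $B$ has infinite rank on odd admissible functions. Choose $R=2n^2+2$ such functions on whose span $B$ is nondegenerate. By Eqn. 8, $d\Omega$ is nondegenerate at $0$ for all small $\sigma$. Lemma 4 gives an arbitrarily small $\Phi$ with $\Phi^*\Omega=cV\cdot dw$. By Eqn. 6, $\dot w=cV(w)$.

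*Step 5: part (b).* With $\kappa(u)=e^{-u^2/(2\tau)}$, InfoNCE has
$$\omega_1^0(u,0,\dots,0)=u\left[\frac{m\kappa(u)}{\epsilon+m\kappa(u)}+\frac{m\kappa(u)}{\epsilon+m-1+\kappa(u)}\right].\tag{9}$$
This odd function is not a polynomial, because it differs from $u$ (if $\epsilon=0$) or from $0$ (if $\epsilon>0$) by a nonzero, rapidly decaying function.

By Eqn. 7, we can therefore take $R=1$ and choose $J_1$ so that $\Omega_1(0)\ne0$ for all small $\sigma$. Then $\Omega=d\Lambda$, where $\Lambda(0)=0$ and $\Lambda$ is a diffeomorphism near $0$. For small $c$, the map $\Phi=\Lambda^{-1}(cU)$ satisfies $\Phi^*\Omega=c\,dU$. ∎

In both parts we may first fix $\sigma$ as small as we like, and then make $c$ and $\sup|f|/\mu_\sigma$ as small as we like.

**Proof of Theorem 2.** Take $\delta,\gamma$ from Lemma 6. Under $\mu_\sigma$, the views are $\sigma$ times fixed random vectors, and $\|W\|\le1$ on $\Theta$. So as $\sigma\to0$, all weights $\alpha_{ij}$ tend to one positive constant, uniformly in $\theta$. By dominated convergence, $X(\theta)/\sigma^2\to\beta_0I$ uniformly, for some $\beta_0>0$.

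Adding $f$ multiplies the density of a batch by a factor uniformly close to 1. We can thus fix $\sigma$ and $\beta=\beta_0\sigma^2$ so that, for all sufficiently small perturbations,
$$\|X(\theta)/\beta-I\|\le\delta/2\quad\text{on }\Theta.\tag{10}$$
Lemma 6 now gives $\operatorname{dist}(\theta(t),\Theta_1)=O(e^{-\gamma\beta t})$ for the initializations in the statement.

For large $t$, let $\tilde w(t)$ be a continuous choice of top right singular vector of $W(t)$. Near $\Theta_1$ it is locally a smooth function of $\theta$. The moment assumption makes $X(\theta)$ Lipschitz, so Lemma 2 gives
$$\dot{\tilde w}=cV(\tilde w)+O(e^{-\gamma\beta t}).\tag{11}$$

Let $\varphi_t$ be the flow of $cV$. Its Lipschitz constant in the geodesic metric is at most $e^{c\lambda|t|}$, where $\lambda$ depends only on $V$. Take $c$ so small that $2c\lambda<\gamma\beta$.

By Eqn. 11, the curve $\varphi_{-t}(\tilde w(t))$ has speed $O(e^{(c\lambda-\gamma\beta)t})$. It therefore converges at that rate to some $w_0$. Hence $\tilde w(t)$ is within $O(e^{(2c\lambda-\gamma\beta)t})$ of $w(t)=\varphi_t(w_0)$. Finally, $W^\top W-\tilde w\tilde w^\top=O(e^{-\gamma\beta t})$. ∎

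**Proof of Corollary 1.** Apply Theorem 2 to $V(w)=Aw$, where $A$ is skew-symmetric and orthogonal. This field has no zero.

Approximate $\mu$ by finitely supported distributions in the 2-Wasserstein distance. The integrand defining $X$ is jointly continuous in $\theta$ and the inputs, and has quadratic growth. So the corresponding matrices $X(\theta)$ converge uniformly on $\Theta$. For a close enough approximation, Eqn. 10 holds with $\delta$ in place of $\delta/2$, and the field $\tilde V(w)=P_wX^\top w$ has no zero.

Lemma 6 still applies, and it gives $\dot{\tilde w}=\tilde V(\tilde w)+o(1)$. Thus $\tilde w$ cannot converge, and neither can $W^\top W$. A stationary point near $\Theta_1$ would lie on $\Theta_1$ by Lemma 6, and would be a zero of $\tilde V$. ∎

### A.3 Section 5

**Proof of Theorem 3.** Steps 1–3 of the proof of Theorem 1 apply to both encoders. For ReLU, the integrands in Step 3 converge whenever $u_1\ne0$, which suffices. Lemma 5 covers the cases needed in Step 4. In Step 5, ReLU multiplies Eqn. 9 by $\mathbf 1_{u>0}$, which halves its integral against an odd function. ∎

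**Proof of Theorem 4.** The marginal of $\mu_1$ is bounded below by an inverse polynomial. So the integrability assumption makes $g_\vartheta(s,\cdot)$ a tempered distribution for almost every $s$.

For an admissible $\psi$ on $\mathbb R^k$, the vector field
$$J=(\partial_b\psi)e_a-(\partial_a\psi)e_b$$
is admissible and divergence-free. The integral $\int g\cdot J$ is the pairing of $\partial_ag_b-\partial_bg_a$ with $\psi$.

A countable dense family of even (respectively odd) $\psi$ detects every nonpolynomial even (respectively odd) distribution. Hence there is a single odd (respectively even) $J$ for which
$$I(s)=\int g_{\vartheta^*}(s,u)\cdot J(u)\,du$$
is nonzero with positive probability. Set
$$\chi(s)=\operatorname{sign}I(s),\qquad\Gamma(\vartheta)=\mathbb E_s\Big[\chi(s)\int g_\vartheta(s,u)\cdot J(u)\,du\Big].$$
Then $\Gamma(\vartheta^*)>0$.

Take $f$ from Lemma 3(b), and give $M$ the conditional density $\mu_1+c\chi(s)f$. Since $f$ is Schwartz with integral zero, for small $c$ this is a probability density bounded by $2\mu_1$.

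The marginals of $f$ vanish, which proves (1). It follows that $\mathcal U$ and $g_\vartheta$ are unchanged. For $v\perp w$, the conditional flux is $c\chi(s)(V(w)\cdot v)J$. Therefore
$$v\cdot\dot w=\mathbb E[g_\vartheta(s,Mw)\cdot Mv]=c\,\Gamma(\vartheta)\,V(w)\cdot v.\qquad∎$$

**Proof of Theorem 5.** The alternatives exclude each other, since a gradient flow cannot realize a rotation. Suppose the rule is not conservative. We construct sources and views that satisfy the even case of Theorem 4, with no parameter $\vartheta$.

Write $\pi(y)=y/\|y\|$. Fix the views $x,x'$ of sample 1 and the outputs of all other samples. Let $b=(b_1,\dots,b_m)$ be the negatives of sample 1. The signal sent to $u=Mw$ is the pullback of $\omega$ under
$$u\mapsto(z_1,z_1')=\big(\pi(x+u),\pi(x'+u)\big).$$
A row $i\ne1$ depends on $u$ only through the scalar $D_{i1}$, so it contributes a closed form. The curl is therefore the pullback of $d\varpi$ for row 1. Call it $T(u;x,x';b)$. It is symmetric in $b_1,\dots,b_m$, continuous for $u\notin\{-x,-x'\}$, and $O(\|u\|^{-2})$ at infinity, uniformly in $b$.

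*Step 1: a configuration with nonzero curl.* Write $d\varpi=\sum_{0\le j<l\le m}c_{jl}\,d\Delta_j\wedge d\Delta_l$. Choose $\Delta\in(0,2)^{m+1}$ with some $c_{j_0l_0}(\Delta)\ne0$. Fix a unit vector $x$. For $0\le j\le m$, set
$$b_j=(1-\Delta_j)x+r_jv_j,\qquad r_j=\sqrt{1-(1-\Delta_j)^2}>0,$$
where the $v_j$ are unit vectors orthogonal to $x$. As $k\ge3$, we can take $v_{j_0}$ and $v_{l_0}$ linearly independent.

Put $x'=\lambda b_0$. As $\lambda\to\infty$, the derivative of $\pi(x'+u)$ at $u=0$ tends to zero, so
$$T(0;x,x';b)\to\sum_{j<l}c_{jl}(\Delta)\,r_jr_l\,v_j\wedge v_l .$$
Replace each $v_j$ by $\varsigma_jv_j$ with independent uniform signs, multiply the limit by $\varsigma_{j_0}\varsigma_{l_0}$, and average. Only the nonzero $(j_0,l_0)$ term survives. So some choice of signs makes the limit nonzero.

In contrast, $T(0;x',x;b)\to0$. Indeed, when $x'$ is the anchor, $d\Delta_j=O(1/\lambda)$ for all $j\ge1$, and every term of $d\varpi$ contains such a factor. Fix $\lambda$ so that
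$$T(0;x,x';b)+T(0;x',x;b)\ne0.\tag{12}$$

*Step 2: independent sampling.* Let $\nu=t_1\delta_x+t_2\delta_{x'}$ and $\varrho=\sum_{j=1}^mp_j\delta_{b_j}$. The integral of $T(0;\cdot)$ against $\nu^{\otimes2}\otimes\varrho^{\otimes m}$ is a polynomial that is homogeneous in $(t_1,t_2)$ and in $(p_j)$. Its coefficient of $t_1t_2p_1\cdots p_m$ is $m!$ times the left side of Eqn. 12. So the integral is nonzero for some probability distributions $\nu,\varrho$ of this form.

*Step 3: the data.* With probability $\eta$, the source is a special symbol $*$, and its views are drawn independently from $\nu$. With probability $(1-\eta)p_j$, the source is $j$, and both views equal $\lambda'b_j$. The integrability assumption of Section 5.2 holds, because the signal has only finitely many singularities, each of order one over the distance.

As $\eta\to0$ and $\lambda'\to\infty$, the distribution of an output under the reference data converges weakly to $\varrho$. So for suitable $\eta>0$ and $\lambda'$, the curl of $g(*,\cdot)$ is nonzero at $u=0$. Its even part is continuous outside a finite set, nonzero at $0$, and tends to zero at infinity. It is therefore not a polynomial, and Theorem 4 gives alternative (2). ∎

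**Proof of Corollary 2.** By Lemma 1, the rule is conservative exactly when $\kappa(D)\propto e^{-D/\tau}$, and $\tau>0$ because $\kappa$ is strictly decreasing. A conservative rule has no nonconstant periodic orbit. Any other rule realizes a rotation by Theorem 5. ∎

## B Other Lemmas

**Lemma 3 (Prescribing marginals and fluxes).**

*(a) Let $k=1$, let $J_1,\dots,J_R$ be odd and admissible, and let $\Phi:S^{n-1}\to\mathbb R^R$ be smooth and even. There is an admissible $f$ with*
$$\rho_w^f=-\sum_a\Phi_a(w)J_a',\qquad j^f_{w,v}=\sum_ad\Phi_a(v)J_a,\qquad|f|\le c_0\|\Phi\|_{C^{2q}}\,\mu_\sigma,$$
*where $c_0$ does not depend on $\Phi$.*

*(b) Let $J$ be an admissible divergence-free vector field on $\mathbb R^k$, and let $V$ be a field. Suppose both are odd or both are even. There is an admissible $f$ with $\rho^f_w=0$ and $j^f_{w,v}=(V(w)\cdot v)J$.*

*Proof.* With $\hat f(\Xi)=\int e^{-i\langle\Xi,M\rangle}f(M)\,dM$, the definitions give
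$$\hat f(\xi w^\top)=\widehat{\rho^f_w}(\xi),\qquad\frac d{dt}\Big|_{t=0}\hat f(\xi w^\top+t\zeta v^\top)=-i\,\zeta\cdot\widehat{j^f_{w,v}}(\xi).\tag{13}$$

(a) Define $\hat f(\xi w^\top)=-i\xi\sum_a\Phi_a(w)\hat J_a(\xi)$. The right side is unchanged by $(\xi,w)\mapsto(-\xi,-w)$. It defines a real, even, smooth function with compact support away from $0$.

The first identity in Eqn. 13 gives the marginal. Differentiating in $w$ and using the second identity with $\zeta=\xi$ gives the flux. The bound follows by estimating $(1+\|x\|^2)^q|f(x)|$ by the $L^1$ norms of the derivatives of $\hat f$ up to order $2q$.

(b) Choose $r>0$ so that $\hat J(\xi)=0$ for $\|\xi\|\le r$. A matrix with a simple top singular value can be written $\Xi=\xi w^\top+Z$, where $\xi w^\top$ is its best rank-1 approximation. This decomposition is smooth, up to the joint sign of $(\xi,w)$.

Let $\chi_0$ be a smooth cutoff that equals 1 near $0$ and vanishes beyond $r^2/4$. Define
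$$\hat f(\Xi)=-i\,\chi_0(\|Z\|_F^2)\,\hat J(\xi)^\top Z\,V(w),$$
and set $\hat f=0$ on the remaining matrices. The parity assumption removes the sign ambiguity. The function is smooth, is compactly supported away from $0$, and satisfies $\hat f(-\Xi)=\overline{\hat f(\Xi)}$. So $f$ is admissible.

Since $\hat f$ vanishes on rank-1 matrices, the marginals vanish. Along $\xi w^\top+t\zeta v^\top$ with $\xi\neq0$, we have $Z=t\zeta_\perp v^\top+O(t^2)$, where $\zeta_\perp$ is the part of $\zeta$ orthogonal to $\xi$. As $J$ is divergence-free, $\xi\cdot\hat J(\xi)=0$. The derivative in Eqn. 13 is therefore $-i(\zeta\cdot\hat J(\xi))(V(w)\cdot v)$. ∎

**Lemma 4 (Every field is a pullback).** *Let $\Omega$ be a smooth one-form on $\mathbb R^{2n^2+2}$ with $d\Omega$ nondegenerate at $0$. Let $V$ be an odd field and $\delta>0$. For all small $c>0$, there is a smooth even $\Phi$ with $\|\Phi\|_{C^{2q}}<\delta$ and $\Phi^*\Omega=cV\cdot dw$.*

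*Proof.* Put $r=n^2$. The form $\Omega$ cannot vanish on a neighborhood of $0$. Choose $\phi_0$ with $\|\phi_0\|<\delta/2$ at which $\Omega\ne0$ and $d\Omega$ is nondegenerate.

Let $Y\ne0$ satisfy $d\Omega(Y,\cdot)=\Omega$ at $\phi_0$. There, $\Omega\wedge(d\Omega)^r$ is the contraction of the volume form $(d\Omega)^{r+1}/(r+1)$ with $Y$. So it is nonzero on a hyperplane $H$ through $\phi_0$ transverse to $Y$.

Darboux's theorem (Geiges, 2008, Theorem 2.5.1) concerns a one-form $\Omega$ on a $(2r+1)$-manifold with $\Omega\wedge(d\Omega)^r\ne0$ at a point. It states that $\Omega=dt+\sum_{j=1}^rP_j\,dQ_j$ in suitable coordinates centered at that point. Apply it on $H$ at $\phi_0$, and index $P,Q$ by pairs $a,b\le n$. Define $\Phi(w)$ by
$$t=0,\qquad P_{ab}=\sqrt c\,V_a(w)w_b,\qquad Q_{ab}=\sqrt c\,w_aw_b .$$
This map is even, and it tends to the constant $\phi_0$ in $C^{2q}$ as $c\to0$. Using $\|w\|=1$ and $V\cdot w=0$,
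$$\Phi^*\Omega=c\sum_{a,b}V_aw_b(w_b\,dw_a+w_a\,dw_b)=cV\cdot dw.\qquad∎$$

**Lemma 5 (Infinite rank).** *The form $B$ of Eqn. 8 has infinite rank on odd admissible functions in the following cases:*

- *the direct rule, with $h$ the identity or ReLU;*
- *the frozen-key rule, with $h$ the identity, ReLU, or $h(u)=(1,u)/\sqrt{1+u^2}$.*

*Proof.* **Reduction to a kernel.** For some integer $d$, $|C(u,y)|\le\mathrm{const}\cdot(1+|u|)^d(1+|y|)^d$. So $B$ is continuous on the Banach space of odd functions with norm $\int|J|(1+|u|)^d\,du$.

A continuous functional on this space that annihilates the admissible functions is given by a polynomial of degree at most $d$. The closure of the admissible functions therefore has finite codimension. So it suffices to show that $B$ has infinite rank on the whole space.

For $\iota\in\{0,1\}$ and $u,y>0$, put
$$C_\iota(u,y)=C(u,y)-\iota\,C(u,-y).$$
If $h$ is not ReLU, then $C(-u,-y)=C(u,y)$, so $B$ has kernel $2C_1$ on $(0,\infty)^2$. If $h$ is ReLU, then $B$ has kernel $C_0$ there, computed with $h$ the identity. By testing against bump functions, it suffices to show that the continuous kernels $C_\iota$ have infinite rank. Let $K=N-2\ge1$.

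**Direct rule.** After rescaling $u$, a negative at signed distance $r$ from the anchor has weight proportional to $\kappa(r)=e^{-|r|^p}$. By Eqn. 4, two negatives at signed distances $r,r'$ contribute the product of their weights times $Q(r,r')\,dr\wedge dr'$, where
$$Q(r,r')=p\,(|r|^{p-2}-|r'|^{p-2})\,rr'.$$
Summing over the anchors of the batch $(u,y,0,\dots,0)$ gives $C(u,y)=A(u,y)-A(y,u)+A_0(u,y)$, with
$$A(u,y)=\frac{K\kappa(y-u)\kappa(u)}{(\kappa(y-u)+K\kappa(u))^2}\,Q(y-u,-u),\qquad A_0(u,y)=\frac{K\kappa(u)\kappa(y)}{(\kappa(u)+\kappa(y)+K-1)^2}\,Q(u,y).$$
Each of the three terms is at most $K\exp\big(-\big||r|^p-|r'|^p\big|\big)\,|Q(r,r')|$ in absolute value, for its own pair $(r,r')$.

Now let $u\to\infty$ while $y/u$ tends to a finite nonzero limit. The three terms tend to zero unless this limit is $2$, $\tfrac12$ or $\pm1$, respectively.

Fix $R$. For $1\le a\le R$, set $u_a=3^a\lambda$ and $y_a=u_a+(u_a^p+1)^{1/p}$. As $\lambda\to\infty$, $\pm y_b/u_a\to\pm2\cdot3^{b-a}$. So in the matrix $C_\iota(u_a,y_b)$, only the terms $A(u_a,y_a)$ survive. Their weight factor equals $Ke/(1+Ke)^2$, and
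$$Q(y_a-u_a,-u_a)=-p\,u_a^p\Big[(1+u_a^{-p})^{(p-1)/p}-(1+u_a^{-p})^{1/p}\Big]\to2-p.$$
Since $p\ne2$, the matrix tends to a nonzero multiple of the $R\times R$ identity. As $R$ is arbitrary, the rank is infinite.

**Frozen keys.** For the identity, let $\kappa(r)=e^{-r^2/(2\tau)}$. For the normalized encoder, use the angle $\arctan u$ as the coordinate, which preserves the rank, and let $\kappa(r)=e^{(\cos r-1)/\tau}$.

In both cases $\kappa$ is even and entire, with $\kappa(0)=1$. There is also a $\zeta_0\in\mathbb C$ with $\kappa(\zeta_0)=-(\epsilon+K)$ and $\kappa'(\zeta_0)\ne0$. To find it, set the exponent equal to $\log(\epsilon+K)+i\pi$, and note that all critical values of the exponent are real.

The rule gives $\omega_i^0=-\tau\,\partial_i\log\big(\epsilon+\sum_{j\ne i}\kappa(u_i-u_j)\big)$. Put
$$S_1(u,y)=\epsilon+\kappa(u-y)+K\kappa(u),\qquad S_2(u,y)=\epsilon+\kappa(u-y)+K\kappa(y).$$
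Then $C_\iota(u,y)=\tau\,\partial_yH_y(u)$, where
$$H_y(u)=\partial_u\log\frac{S_1(u,y)\,S_1(u,-y)^\iota}{S_2(u,y)\,S_2(u,-y)^\iota}$$
extends to a meromorphic function of $u\in\mathbb C$.

Suppose $C_\iota$ has finite rank. Integrating in $y$ and using the identity theorem, the functions $H_y$ span a finite-dimensional space. All their poles then lie in one countable set.

The implicit function theorem gives a curve $\zeta(y)$ with $S_2(\zeta(y),y)=0$, $\zeta(0)=\zeta_0$ and $\zeta'(0)=1$. Also,
$$S_1(\zeta_0,0)=\epsilon-(1+K)(\epsilon+K)\ne0.$$
So $H_y$ has a pole at $\zeta(y)$ for every small $y>0$. These points form an uncountable set, a contradiction. ∎

**Lemma 6 (Robust attraction to rank 1).** *Let $L\ge2$ and $\eta>0$, and let $\theta(0)$ have a density on $\Theta$. There are $\delta,\gamma>0$ and a set of initializations, which has probability at least $1-\eta$ and contains a neighborhood of $\Theta_1$, with the following property. For every continuous $X(t)$ with $\|X(t)-I\|\le\delta$, solutions of Eqn. 3 starting in this set satisfy $\operatorname{dist}(\theta(t),\Theta_1)=O(e^{-\gamma t})$.*

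*Proof.* Let $\mathcal F_X$ be the vector field of Eqn. 3 for a constant matrix $X$. It is linear in $X$ and tangent to $\Theta_1$. With $\mathcal E=\|W\|_F^2$, we have $\mathcal F_I=\frac12\nabla\mathcal E$ on $\Theta$. The set $\Theta_1$ is a compact submanifold, since it is an orbit of a product of orthogonal groups, and $\mathcal E=1$ on it.

*Local attraction.* For $l<L$, let $A=W_{l+1}^\top W_{l+1}$ and $A'=W_lW_l^\top$. Both are positive semidefinite with unit trace. Hence
$$\mathcal E\le\operatorname{tr}(AA')\le\min(\|A\|,\|A'\|)\le1,\qquad\|A-A'\|_F^2\le2(1-\mathcal E).$$
The first bound puts each $W_l$ within $O(\sqrt{1-\mathcal E})$ of a rank-1 matrix of unit norm. The second aligns adjacent singular vectors to the same accuracy, after choosing their signs successively. So $1-\mathcal E\ge c_1\operatorname{dist}(\theta,\Theta_1)^2$ for some $c_1>0$.

It follows that the Hessian of $\mathcal E$ is negative definite on the normal spaces of $\Theta_1$. Thus $\|\nabla\mathcal E\|^2\ge c_2(1-\mathcal E)$ near $\Theta_1$, for some $c_2>0$.

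On $\Theta_1$, the tangent vector $\mathcal F_Y$ lies in the kernel of this Hessian. So $\langle\nabla\mathcal E,\mathcal F_Y\rangle$ vanishes there together with its first derivatives, and its absolute value is at most $c_3\|Y\|(1-\mathcal E)$ nearby. Taking $Y=X(t)-I$ gives
$$\frac d{dt}(1-\mathcal E)\le-\Big(\frac{c_2}2-c_3\delta\Big)(1-\mathcal E)$$
on a set $\{\mathcal E>\mathcal E_0\}$ with $\mathcal E_0<1$. For small $\delta$, this set is forward invariant, and the claimed decay holds on it.

*Reaching this set when $X=I$.* Every trajectory of an analytic gradient flow on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984). Almost surely $\mathcal E>0$ at the start, and hence at the limit.

At such a critical point, $G_l=\mathcal EW_l$. The identity $G_lW_l^\top=W_{l+1}^\top G_{l+1}$ then gives $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. Consequently,
$$W_l=U_l\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_r})\,U_{l-1}^\top,\qquad\mathcal E=\sum_as_a^L,$$
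where the $U_l$ have orthonormal columns, $s_a>0$ and $\sum_as_a=1$.

If $r\ge2$, the curve $(s_1+t,s_2-t)$ stays in $\Theta$, and $\mathcal E$ has a positive second derivative along it. The time-one map of the flow then has an eigenvalue larger than 1 at this point. For a $C^1$ diffeomorphism, the points that converge to fixed points with such an eigenvalue form a null set (Lee et al., 2019). So almost surely $r=1$ and $\mathcal E\to1$.

*Perturbation.* Choose a time $t_0$ such that, for $X=I$, we have $\mathcal E(\theta(t_0))>(1+\mathcal E_0)/2$ with probability at least $1-\eta$. By Grönwall's inequality, for small $\delta$ the same initializations give $\mathcal E(\theta(t_0))>\mathcal E_0$ for every allowed $X(t)$. These initializations, together with $\{\mathcal E>\mathcal E_0\}$, form the required set. ∎
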